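# ONE MORE POINT: A SHORT PROOF OF FINITE-SAMPLE RECOVERY FOR CERTIFIED DENSITY-BASED CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable density-based clustering cuts a minimum spanning tree (MST) that is built from nearest-neighbor edges. The recovery theorem of *The Missing Link* (Anonymous, 2027) states that, for thick and separated clusters, logarithmically many neighbors suffice for this cut to return the true clusters and pass an exactness check. Its proof constructs a net, bounds the size of the net, places a sample point near every net point, and follows a discretized path through these points. We prove the theorem without any of these four steps. We draw one more point from the distribution and estimate in two ways the probability that it lands far from the sample. The comparison shows that the sample leaves no hole, and connectivity of the neighbor graph then follows from the definition of a connected set. The proof is self-contained and gives all four conclusions of the theorem, with an explicit constant and no lower bound on the density parameter.

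## 1 INTRODUCTION

In density-based clustering, two points share a cluster when short steps through dense regions lead from one to the other. An MST under the mutual-reachability distance records these connections at every threshold (Campello et al., 2013). On large datasets, the tree is computed from a neighbor graph, and an absent edge can break a cluster apart.

Anonymous (2027) give a check that detects this error and prove that it passes with high probability under a sampling model. This recovery theorem (their Theorem 2, stated formally as their Theorem 3) is the main theorem that we reprove. Their other theorem, that approximation can only split clusters, is a short deterministic statement, which we include in Section 3.4.

The difficulty is to show that the neighbor graph is connected on each cluster. A hole in the sample could disconnect it, and a hole has uncountably many possible positions. The proofs that we know either reduce these positions to a finite net or cover, which must be constructed and counted, or invoke uniform convergence over all balls (Section 4).

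Our proof rests on the fact that a hole is easy to hit. Wherever it lies, a fresh random point falls near its center with a probability that we can bound from below, and that point is then far from the sample. But a fresh point is exponentially unlikely to be far from the sample. Holes are therefore unlikely, and their positions never have to be listed.

This paper contributes:

- A proof of the full recovery theorem that uses no net, packing bound, path discretization or uniform convergence theorem (Sections 3.1 to 3.3).
- A slightly stronger statement: the hypothesis $\mu \ge C_0\log(n/\delta)$ is dropped, and the constant $C_1$ is explicit (Theorem 1).

## 2 PRELIMINARIES

Let $X_1,\dots,X_n$ be points in $\mathbb R^d$, with $n\ge4$. We write $B(x,s)$ for the closed ball of radius $s$ around $x$, and $v_d$ for the volume of the unit ball. For a sample point $x$, let $\kappa_m(x)$ be the $m$-th smallest of its distances to the other sample points. Fix integers $1\le\mu\le K\le n-1$. Here $\mu$ is the density parameter and $K$ is the number of neighbors, called $k_{\mathrm{nn}}$ by Anonymous (2027).

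**Graphs.** The complete graph $G$ on the sample carries the mutual-reachability weights
$$w(x,y)=\max\{\kappa_\mu(x),\kappa_\mu(y),\|x-y\|\}. \tag{1}$$
Its subgraph $H$, the symmetrized $K$-NN graph, joins each point to its $K$ nearest neighbors. For a weighted graph $F$, let $F_{\le t}$ consist of all vertices and the edges of weight at most $t$. The components of $G_{\le t}$ form the *exact clustering* at threshold $t$.

**Cut and check.** The *$k$-Center cut* of a spanning tree deletes its $k-1$ heaviest edges. The largest remaining weight is $\varepsilon_{\mathrm{cut}}$, and the *gap* is the smallest deleted weight minus $\varepsilon_{\mathrm{cut}}$ (infinite if $k=1$). The *check* at threshold $\varepsilon$ takes a clustering whose clusters are spanned by trees with edge weights at most $\varepsilon$. It *passes* if no edge of $G_{\le\varepsilon}$ joins two different clusters.

**Assumptions.** We use the model of Anonymous (2027), with nonempty sets $A_1,\dots,A_k$, their union $A$, and positive constants $c_0,\lambda,\Lambda$ and $R\le r_0$.

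- **(A1)** Every $A_i$ is compact and path-connected, and $\mathrm{vol}(B(x,s)\cap A_i)\ge c_0v_ds^d$ whenever $x\in A_i$ and $s\le r_0$.
- **(A2)** Different sets $A_i$ are at distance at least $3R$.
- **(A3)** The sample is i.i.d. from a distribution $\nu$ whose density lies in $[\lambda,\Lambda]$ on $A$ and vanishes outside $A$.
- **(G)** The neighbor graph $\widehat G$ is connected, carries the weights (1), and satisfies $H\subseteq\widehat G\subseteq G$.

Let $S_i$ be the set of sample points in $A_i$.

**Three balls.** By (A1) and (A3),
$$c_0\lambda v_ds^d\le\nu(B(x,s))\le\Lambda v_ds^d\qquad(x\in A,\ 0<s\le R). \tag{2}$$
Define
$$\rho_{\mathrm{lo}}=\Big(\frac{K}{2\Lambda v_dn}\Big)^{1/d},\qquad \rho_{\mathrm{up}}=\Big(\frac{2K}{c_0\lambda v_dn}\Big)^{1/d},\qquad \theta=\frac{c_0\lambda}{2\cdot4^d\Lambda}.$$
The two radii are those of the original theorem. Equation (2) forces $c_0\lambda\le\Lambda$, so $\rho_{\mathrm{lo}}\le\rho_{\mathrm{up}}$ and $\theta\le1/8$. As in that theorem, we assume $\rho_{\mathrm{up}}\le R/2$. Substituting into (2) gives, for every $x\in A$,
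$$\nu(B(x,\rho_{\mathrm{lo}}/4))\ge\frac{\theta K}{n},\qquad \nu(B(x,\rho_{\mathrm{lo}}))\le\frac{K}{2n},\qquad \nu(B(x,\rho_{\mathrm{up}}))\ge\frac{2K}{n}. \tag{3}$$

## 3 RECOVERING THE CLUSTERS WITHOUT A NET

### 3.1 Ruling out holes with one more point

A *hole* is a point of $A$ at distance more than $\rho_{\mathrm{lo}}/2$ from every sample point. The samples that leave a hole form an open set, so this event is measurable.

**Lemma 1 (no holes).** *A hole exists with probability at most $ne^{-\theta K}/(\theta K)$.*

*Proof.* Put $r=\rho_{\mathrm{lo}}/4$ and $p=\theta K/n$. Draw $Y\sim\nu$ independently of the sample, and let $E$ be the event that $B(Y,r)$ contains no sample point.

Given $Y$, the probability of $E$ is at most $(1-p)^n$ by (3). Given a sample with a hole $z$, the event $E$ occurs whenever $Y\in B(z,r)$, which has probability at least $p$ by (3). Hence
$$p\cdot\Pr(\text{a hole exists})\le\Pr(E)\le(1-p)^n\le e^{-\theta K}.\qquad\square$$

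### 3.2 Bounding the neighbor radius

The second ingredient is the usual Chernoff estimate. We need it only for the rank $K$.

**Lemma 2 (neighbor radius).** *With probability at least $1-2ne^{-K/8}$, every sample point $x$ satisfies $\rho_{\mathrm{lo}}<\kappa_K(x)\le\rho_{\mathrm{up}}$.*

*Proof.* Condition on $X_j=x$. The number $N$ of other sample points in a ball of mass $q$ around $x$ is $\mathrm{Bin}(n-1,q)$. For the radius $\rho_{\mathrm{lo}}$ we have $nq\le K/2$, and Markov's inequality for $2^N$ gives
$$\Pr(N\ge K)\le2^{-K}(1+q)^{n-1}\le(\sqrt e/2)^K.$$
For the radius $\rho_{\mathrm{up}}$ we have $nq\ge2K$, and Markov's inequality for $2^{-N}$ gives
$$\Pr(N\le K-1)\le2^{K-1}(1-q/2)^{n-1}\le2^K(1-q/2)^n\le(2/e)^K.$$
Both bounds are below $e^{-K/8}$. Sum over $j$. $\square$

### 3.3 The recovery theorem

**Theorem 1 (finite-sample recovery).** *Assume (A1) to (A3), (G), $\mu\le K$ and $\rho_{\mathrm{up}}\le R/2$. With probability at least $1-3ne^{-\theta K}$, all of the following hold.*

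1. *The components of both $\widehat G_{\le R}$ and $G_{\le R}$ are exactly $S_1,\dots,S_k$.*
2. *For every MST of $\widehat G$ or of $G$, the $k$-Center cut returns $S_1,\dots,S_k$. It has $\varepsilon_{\mathrm{cut}}\le\rho_{\mathrm{up}}\le R/2$, every deleted edge weighs at least $3R$, and the gap is at least $3R-\rho_{\mathrm{up}}\ge\frac52R$.*
3. *This clustering passes the check at $\varepsilon_{\mathrm{cut}}$.*
4. *The graph $H_{\le R}$ has exactly $k$ components.*

*In particular, for $0<\delta<1$ they hold with probability at least $1-\delta$ if*
$$K\ge C_1\log(n/\delta),\qquad C_1=\frac2\theta=\frac{4^{d+1}\Lambda}{c_0\lambda}.$$

*Proof.* We may assume $\theta K\ge1$, since otherwise $1-3ne^{-\theta K}<0$. Because $\theta\le1/8$, Lemmas 1 and 2 show that, with the stated probability, there is no hole and $\rho_{\mathrm{lo}}<\kappa_K\le\rho_{\mathrm{up}}$ at every sample point. Fix such a sample.

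*Connectivity.* The balls of radius $\rho_{\mathrm{lo}}/2$ around the sample points cover $A$. By (A2), those centered in $S_i$ cover $A_i$, so $S_i$ is nonempty. Split $S_i$ into any two nonempty parts, and take the union of the balls of each part. These two closed sets cover the connected set $A_i$ and both meet it, so they intersect. Some $x$ and $y$ in different parts thus satisfy $\|x-y\|\le\rho_{\mathrm{lo}}<\kappa_K(x)$, and they are adjacent in $H$. Hence $H$ is connected on $S_i$.

*Weights.* For an edge $xy$ of $H$, each term in (1) is at most $\max\{\kappa_K(x),\kappa_K(y)\}$, so the edge weighs at most $\rho_{\mathrm{up}}$. An edge of $G$ between different sets $S_i$ weighs at least $3R$. Whenever $H\subseteq F\subseteq G$, the components of $F_{\le R}$ are therefore $S_1,\dots,S_k$. This proves claims 1 and 4.

*Trees.* Let $T$ be an MST of $\widehat G$ or of $G$, and call an edge of $T$ *heavy* if its weight exceeds $\rho_{\mathrm{up}}$. Deleting a heavy edge splits $T$ into two sides. No edge of $H$ joins them, since exchanging the two edges would make $T$ lighter. So every $S_i$ lies on one side.

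It follows that a heavy edge joins different sets $S_i$, weighs at least $3R$, and lies on no tree path between two points of one $S_i$. Every other tree edge stays inside one $S_i$ by (A2). Deleting all heavy edges thus leaves exactly $S_1,\dots,S_k$. There are then $k-1$ heavy edges, and deleting them is the $k$-Center cut. This proves claim 2.

The remaining edges span the sets $S_i$, and all weights between different sets are at least $3R>\varepsilon_{\mathrm{cut}}$. This proves claim 3.

Finally, $K\ge C_1\log(n/\delta)$ gives $3ne^{-\theta K}\le3\delta^2/n\le\delta$. $\square$

Theorem 3 of Anonymous (2027) asserts the same four claims with probability $1-2\delta$, for some constant $C_1(c_0,\lambda,\Lambda,d)$ and under the additional hypothesis $\mu\ge C_0\log(n/\delta)$. It is therefore contained in Theorem 1.

### 3.4 The accompanying statements

For completeness, we also derive Corollary 2, Theorem 1 and Proposition 1 of Anonymous (2027). None of them was used above, and their proofs are in Section A.

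**Corollary 1 (plateau).** *Assume (A1) to (A3). Let $C_1\log(n/\delta)\le K\le K'\le n-1$, and let $\rho_{\mathrm{up}}$, evaluated at $K'$, be at most $R/2$. With probability at least $1-2\delta$, for every integer $m\in[K,K']$ the symmetrized $m$-NN graph has the components $S_1,\dots,S_k$.*

**Proposition 1 (splitting and certification).** *For arbitrary points, let $\widehat T$ be an MST of a connected spanning subgraph $\widehat G$ of $G$ with weights $\hat w\ge w$.*

- (a) *For every $t$, each component of $\widehat T_{\le t}$ lies in one exact cluster at $t$.*
- (b) *Let $2\le k\le n-1$, let the $k$-Center cut of $\widehat T$ have a positive gap, and put $\varepsilon=\varepsilon_{\mathrm{cut}}$. If every exact cluster at $\varepsilon$ is connected in $\widehat G_{\le\varepsilon}$, the cut returns the exact clustering at $\varepsilon$.*
- (c) *For any $\varepsilon$, a clustering whose clusters are spanned by trees in $G_{\le\varepsilon}$ is the exact clustering at $\varepsilon$ if and only if it passes the check.*

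## 4 RELATED WORK

**Connecting a cluster.** Brito et al. (1997) show that logarithmically many neighbors identify separated clusters asymptotically. Maier et al. (2009) give finite-sample bounds by covering clusters that have smooth boundaries with balls, and the factor $4^{d+1}$ already appears in their condition. Chaudhuri & Dasgupta (2010) and Chaudhuri et al. (2014) treat the harder problem of estimating the whole cluster tree. They use Vapnik–Chervonenkis uniform convergence and construct a sequence of sample points along a path.

The closest proof is that of Anonymous (2027), from which we take the model, the statement and the two radii. Table 1 lists what changes.

Table 1: Steps in the two proofs of the recovery theorem.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Exclude holes | maximal separated set, packing bound, occupancy bound, union bound over the net | one probability, estimated twice |
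| Connect a cluster | discretize a path, move to the net, move to the sample, sum five distances | definition of connectedness |
| Bound neighbor radii | all ranks from $\mu$ to $K$ | rank $K$ |

**Covering by random balls.** Bounds of the form of Lemma 1 are known (Niyogi et al., 2008; Chazal et al., 2015; Reznikov & Saff, 2016). Those proofs go through covering or packing numbers, as does the recent analysis of neighbor graphs by Kinger et al. (2026). The shortest route to Theorem 1 that we can assemble from the literature combines Theorem 2 of Chazal et al. (2015) with Proposition 4.4 of Taupin (2026), which encloses the neighbor graph between two fixed-radius graphs. That route moves the net into a citation, whereas Lemma 1 removes it.

**Borrowed ideas.** The probability $\Pr(E)$ in Lemma 1 is the expected uncovered mass, and computing it by exchanging two integrals goes back to Robbins (1944). Comparing the uncovered mass with that of a small body inside a hole is an idea from the covering argument of Rogers (1957). Lemma 2 uses the method of Chernoff (1952) and is, up to constants, Taupin's proposition. The closed-cover argument is textbook topology, and the link between MSTs and threshold clusterings is classical (Gower & Ross, 1969). Our contribution is to combine these devices into a proof of the recovery theorem that needs no discretization.

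## 5 LIMITATIONS AND CONCLUSION

We keep the restrictions of the original theorem. There is no noise between the clusters, the neighbor graph contains all exact neighbors, arithmetic is exact, and $C_1$ is exponential in the dimension.

Within this model, recovery follows from one extra random point, two binomial tails and one edge exchange. The geometry enters only through connectedness, separation and Equation (2). The proof uses neither compactness nor the existence of paths.

## REFERENCES

Anonymous. The missing link: Certifying and repairing approximate density-based clustering. Under review at *ICLR*, 2027.

M. R. Brito, E. L. Chávez, A. J. Quiroz, and J. E. Yukich. Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Statistics & Probability Letters*, 35(1):33–42, 1997.

Ricardo J. G. B. Campello, Davoud Moulavi, and Jörg Sander. Density-based clustering based on hierarchical density estimates. In *PAKDD*, pp. 160–172, 2013.

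Kamalika Chaudhuri and Sanjoy Dasgupta. Rates of convergence for the cluster tree. In *NIPS*, pp. 343–351, 2010.

Kamalika Chaudhuri, Sanjoy Dasgupta, Samory Kpotufe, and Ulrike von Luxburg. Consistent procedures for cluster tree estimation and pruning. *arXiv:1406.1546*, 2014.

Frédéric Chazal, Marc Glisse, Catherine Labruère, and Bertrand Michel. Convergence rates for persistence diagram estimation in topological data analysis. *Journal of Machine Learning Research*, 16:3603–3635, 2015.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

John C. Gower and Gavin J. S. Ross. Minimum spanning trees and single linkage cluster analysis. *Journal of the Royal Statistical Society, Series C*, 18(1):54–64, 1969.

Savik Kinger, Luciano Dyballa, and Steven W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. *arXiv:2609.17892*, 2026.

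Markus Maier, Matthias Hein, and Ulrike von Luxburg. Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters. *Theoretical Computer Science*, 410(19):1749–1764, 2009.

Partha Niyogi, Stephen Smale, and Shmuel Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39:419–441, 2008.

A. Reznikov and E. B. Saff. The covering radius of randomly distributed points on a manifold. *International Mathematics Research Notices*, 2016. arXiv:1504.03029.

Herbert E. Robbins. On the measure of a random set. *Annals of Mathematical Statistics*, 15(1):70–74, 1944.

C. A. Rogers. A note on coverings. *Mathematika*, 4(1):1–6, 1957.

Jérôme Taupin. Estimation of conformal metrics. *arXiv:2602.16466*, 2026.

## A PROOFS OF THE ACCOMPANYING STATEMENTS

The original arguments for these statements are already short, and ours differ little from them.

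*Proof of Corollary 1.* The proof of Theorem 1 shows that $H=H_{\le R}$ has the components $S_1,\dots,S_k$. Apply it with $K$ and with $K'$ neighbors, for a total failure probability of at most $2\delta$. Almost surely no distances are tied, so the $m$-NN graph lies between these two graphs and has the same components. $\square$

*Proof of Proposition 1.* (a) Since $\hat w\ge w$, every edge of $\widehat T_{\le t}$ is an edge of $G_{\le t}$.

(b) The gap is positive, so the cut leaves exactly $\widehat T_{\le\varepsilon}$. No edge of $\widehat G_{\le\varepsilon}$ joins the two sides of a deleted edge, since an exchange would make $\widehat T$ lighter. Every exact cluster is connected in $\widehat G_{\le\varepsilon}$ and therefore lies on one side of each deleted edge. So the cut splits no exact cluster, and by (a) it merges none.

(c) The clusters are connected in $G_{\le\varepsilon}$. A partition of a graph into connected sets is its partition into components exactly when no edge joins two of the sets. $\square$
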